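\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\dd}{\,\mathrm d}

\title{Optimal investment with bounded VaR beyond the Gaussian majorant:\\
sharp asymptotics at high confidence levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximise power utility with exponent $0<\gamma<1$ over all adapted strategies whose Value-at-Risk is bounded at every time. The market is of Black--Scholes type, with deterministic coefficients and a nonzero risk premium. Chouaf and Pergamenchtchikov solved this problem for a majorant of their VaR. We treat the VaR itself. As the tail probability $\alpha$ tends to zero, their formula for the value holds with the normal quantile replaced by a number equivalent to $\sqrt{2\ln\ln(1/\alpha)}$, and a strategy stopped at a square-root boundary is asymptotically optimal. At each fixed $\alpha$ covered by their theorem, their strategy is strictly suboptimal for the VaR itself unless it is Merton's. For the VaR defined by the ordinary quantile of wealth, we find the two leading terms of the value as $\alpha\to0$.
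\end{abstract}

\section{Introduction}

An investor trades on an interval $[0,T]$ and, as in Merton \cite{Me}, maximises the expected power utility of terminal wealth. A risk limit requires that the Value-at-Risk (VaR) with tail probability $\alpha$ never exceed a given fraction of the capital that the bond would produce. Such limits are usually set at high confidence levels, so small $\alpha$ is of particular interest.

Bounds imposed at maturity were studied by Basak and Shapiro \cite{BS} and by Emmer, Kl\"uppelberg and Korn \cite{EKK}. Shi and Werker \cite{SW} and Chen, Nguyen and Stadje \cite{CNS} impose the bound at finitely many dates. Kl\"uppelberg and Pergamenchtchikov \cite{KP1,KP2} impose it on all of $[0,T]$ for nonrandom strategies, and Nguyen \cite{Ng} extends their approach to markets with jumps. Optimality conditions for control problems with a running constraint on the law of the state are given by Daudin \cite{Dau}.

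The closest work is that of Chouaf and Pergamenchtchikov \cite{CP}, who admit all adapted strategies. Their VaR involves the $\alpha$-quantile $\tau_t$ of a self-normalised stochastic integral. This quantile is not explicit for a random strategy, and they replace it by $\min(\tau_t,z_\alpha)$, where $z_\alpha$ is the normal quantile. The result is a majorant $\mathrm{VaR}^*$ of the risk. Provided $|z_\alpha|$ is at least twice the $L_2$ norm of the market price of risk, they show that a nonrandom strategy is optimal under the bound on $\mathrm{VaR}^*$.

Here we remove the majorant. Our main result, Theorem~\ref{T1}, determines the value as $\alpha\to0$, for a fixed utility exponent $0<\gamma<1$ and a fixed nonzero market price of risk. The formula of \cite{CP} survives, but $|z_\alpha|\sim\sqrt{2\ln(1/\alpha)}$ must be replaced by a number $\kappa_\alpha$ with
\[
\kappa_\alpha^2=2\ln\ln\frac1\alpha+\ln\ln\ln\frac1\alpha+2+\ln\frac{16}{\pi}+o(1).
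\]
The gain over the bond therefore exceeds the gain in \cite{CP} by a factor that tends to infinity. An explicit random strategy attains it asymptotically. Theorem~\ref{T2} shows that the improvement is strict at every fixed $\alpha$ covered by \cite{CP}, unless Merton's strategy is feasible. Theorem~\ref{T3} treats the ordinary quantile of wealth. In that case the value tends to the value of portfolio insurance as $\alpha\to0$, and we find the first correction with its exact constant. Our optimality results are asymptotic: we do not identify an exact maximiser at fixed $\alpha$.

Several ingredients are classical. The link between square-root boundaries and Ornstein--Uhlenbeck eigenvalues goes back to Breiman \cite{Br}, Shepp \cite{Sh} and Novikov \cite{No}, and Davis \cite{Dav} used the associated functions for sharp moment inequalities. That optional stopping can distort a normalised sum is well known in sequential analysis \cite{Ro}. Knock-out claims are standard in quantile hedging \cite{FL}, and nonincreasing multipliers of the state price density appear in \cite{HP}. Our upper bounds combine these tools with two estimates obtained through local time, Lemmas~\ref{L2} and~\ref{L4}.

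Section~\ref{S2} describes the market. Section~\ref{S3} states the problems and the results, which are proved in Section~\ref{S4}. The auxiliary lemmas are in the Appendix.

\section{The model}\label{S2}

Let $W$ be a standard $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)_{t\ge0}$. The bond and the $d$ stocks follow
\[
\mathrm dS_0(t)=r_tS_0(t)\dd t,\qquad
\mathrm dS_i(t)=S_i(t)\Big(\mu_i(t)\dd t+\sum_{j=1}^d\sigma_{ij}(t)\dd W_j(t)\Big).
\]
The coefficients are deterministic and c\`adl\`ag, and $\sigma_t$ is invertible for almost all $t$. Write
\[
R_t=\int_0^tr_s\dd s,\qquad \theta_t=\sigma_t^{-1}(\mu_t-r_t\one),\qquad
(y,\theta)_t=\int_0^ty_s'\theta_s\dd s,\qquad \|y\|_t^2=(y,y)_t .
\]
Throughout the paper we assume
\[
0<\Theta:=\|\theta\|_T<\infty .
\]
If $\Theta=0$, holding the bond is optimal in all the problems below.

A portfolio with stock fractions $\pi_t$ is described by the control $y_t=\sigma_t'\pi_t$. Let $\cY$ be the class of progressively measurable $y$ with $\|y\|_T<\infty$ a.s. The self-financing wealth with initial value $x>0$ is $X_t=xe^{R_t}Z_t$, where
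\begin{equation}\label{Z}
Z_t=\exp\Big(M_t+(y,\theta)_t-\tfrac12\|y\|_t^2\Big),\qquad M_t=\int_0^ty_s'\dd W_s .
\end{equation}
For $0<\gamma\le1$ the expected utility is $\E X_T^\gamma=x^\gamma e^{\gamma R_T}J(y)$, so we work with the normalised cost function
\[
J(y)=\E Z_T^\gamma .
\]

We shall use the clock $h(t)=\|\theta\|_t^2/\Theta^2$. There is a standard Brownian motion $(B_u)_{0\le u\le1}$ such that $\int_0^t\theta_s'\dd W_s=\Theta B_{h(t)}$. Let $(\cB_u)$ be its filtration. A bounded $(\cB_u)$-predictable process $\chi$ defines the control $y_t=\chi_{h(t)}\theta_t/\Theta$ in $\cY$, for which
\begin{equation}\label{clock}
M_t=\int_0^{h(t)}\chi_u\dd B_u,\qquad
\|y\|_t^2=\int_0^{h(t)}\chi_u^2\dd u,\qquad
(y,\theta)_t=\Theta\int_0^{h(t)}\chi_u\dd u .
\end{equation}
The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

\section{Optimisation problems}\label{S3}

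\subsection{The unconstrained problem}

Put
\[
G(g)=g\Theta-\tfrac12(1-\gamma)g^2 .
\]
The control $g\theta/\Theta$ has $J=e^{\gamma G(g)}$. For $0<\gamma<1$, Merton's control $\theta/(1-\gamma)$ maximises $J$ over $\cY$ (see \cite{Me} and \cite[Section 3.1]{CP}), and the value is
\[
V_M=\exp\frac{\gamma\Theta^2}{2(1-\gamma)} .
\]
For $\gamma=1$ the value is $V_M=\infty$.

\subsection{The constrained problem}

Let $0<\alpha<1/2$ and $0<\zeta<1$, and put
\[
z=|z_\alpha|=-\Phi^{-1}(\alpha),\qquad N=\ln(1/\alpha),\qquad L=1-\zeta,\qquad a=-\ln L .
\]
The quantile $q_\alpha(\xi)=\inf\{s:\P(\xi\le s)\ge\alpha\}$ satisfies $\P(\xi<q_\alpha(\xi))\le\alpha$. Moreover, $q_\alpha(\xi)\ge c$ if and only if $\P(\xi\le s)<\alpha$ for every $s<c$.

\begin{definition}[{\cite[Section 3.2]{CP}}]
For $y\in\cY$ let $\xi_t=M_t/\|y\|_t$, with $0/0=0$, and let $\tau_t=q_\alpha(\xi_t)$. The Value-at-Risk is
\[
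\mathrm{VaR}_t=xe^{R_t}-Q_t,\qquad
Q_t=x\exp\Big(R_t+(y,\theta)_t-\tfrac12\|y\|_t^2+\tau_t\|y\|_t\Big).
\]
Its majorant $\mathrm{VaR}_t^*$ is obtained by replacing $\tau_t$ with $\min(\tau_t,-z)$.
\end{definition}

The risk limit $\mathrm{VaR}_t\le\zeta xe^{R_t}$ on $[0,T]$ reads
\begin{equation}\label{con}
\tfrac12\|y\|_t^2-\tau_t\|y\|_t-(y,\theta)_t\le a\qquad\text{for all }t\in[0,T],\quad\text{a.s.}
\end{equation}
Our main problem is to find
\[
V(\alpha)=\sup\{J(y):\ y\in\cY\text{ satisfies }\eqref{con}\}.
\]
Let $V^*(\alpha)\le V(\alpha)$ be the value under the same limit on $\mathrm{VaR}^*$. For $0<\gamma<1$ and $k\in\mathbb R$ define
\[
\ell(k)=\sqrt{2a+(k-\Theta)^2}-(k-\Theta),\qquad
g(k)=\min\Big(\ell(k),\frac{\Theta}{1-\gamma}\Big),\qquad
H(k)=e^{\gamma G(g(k))}-1 .
\]
The function $H$ is positive, bounded and nonincreasing. The main theorem of \cite{CP}, with $G$ as in its proof, states that
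\begin{equation}\label{CP}
V^*(\alpha)=1+H(z)\qquad\text{if }z\ge2\Theta,
\end{equation}
and that $g(z)\theta/\Theta$ attains this value. Since $\mathrm{VaR}=\mathrm{VaR}^*$ for nonrandom controls, this is also the best nonrandom control under \eqref{con}.

To state our result we need the principal Dirichlet eigenvalue of the Ornstein--Uhlenbeck operator on $(c,\infty)$,
\begin{equation}\label{lam}
\lambda(c)=\min_f\frac{\int (f')^2\varphi}{2\int f^2\varphi}.
\end{equation}
The minimum is over nonzero locally absolutely continuous $f$ that vanish on $(-\infty,c]$ and have $f,f'\in L_2(\varphi)$. The function $\lambda$ is positive and nondecreasing. Set
\[
\rho(k)=\frac{\lambda(-k)}{\lambda(k)},\qquad \Psi(\alpha)=\sup_{k\ge0}\alpha^{\rho(k)}H(k).
\]
For $k>0$ and $0<u_0<1$ consider the control
\begin{equation}\label{strat}
y_t=\frac{g(k)}{\Theta}\,\theta_t\,\one_{\{h(t)\le\varsigma\}},\qquad
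\varsigma=\inf\{u\ge u_0:\ B_u=-k\sqrt u\}\wedge1 .
\end{equation}
The investor follows the strategy of \cite{CP} with $k$ in place of $z$. After an initial period, all wealth is moved to the bond as soon as $\xi_t$ equals $-k$, whether it arrives from above or from below. For $2\Theta\le k\le z$, let $y^k$ denote this control with
\begin{equation}\label{u0}
u_0=\Big(\frac{k-\Theta}{z}\Big)^2\alpha^{1/\lambda(k)} .
\end{equation}

\begin{theorem}\label{T1}
Fix $0<\gamma<1$, $\Theta>0$ and $0<\zeta<1$.

\emph{(i)} Whenever $2\Theta\le k\le z$, the control $y^k$ satisfies \eqref{con} and
\begin{equation}\label{low}
J(y^k)\ge1+\big(1-2\lambda(-k)\big)\Big(\frac{k-\Theta}{z}\Big)^{2\lambda(-k)}\alpha^{\rho(k)}H(k).
\end{equation}

\emph{(ii)} As $\alpha\to0$,
\begin{equation}\label{main}
V(\alpha)=1+\Psi(\alpha)+O\Big(\frac{\ln^3N}{N}\Big)
=\sup_{2\Theta\le k\le z}J(y^k)+O\Big(\frac{\ln^3N}{N}\Big).
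\end{equation}

\emph{(iii)} For small $\alpha$ we have $V(\alpha)=1+H(\kappa_\alpha)$, where $\kappa_\alpha>0$ and
\[
\kappa_\alpha^2=2\ln N+\ln\ln N+2+\ln\frac{16}{\pi}+o(1).
\]
In particular,
\[
V(\alpha)-1\sim\frac{\gamma a\Theta}{\sqrt{2\ln N}},\qquad
\frac{V(\alpha)-1}{V^*(\alpha)-1}\sim\sqrt{\frac{N}{\ln N}} .
\]
If $k_\alpha>1$ is the root of $4Nk\varphi(k)=1$, then $J(y^{k_\alpha})-1=(V(\alpha)-1)\big(1-o(1/\ln N)\big)$.
\end{theorem}

The next result concerns a fixed confidence level.

\begin{theorem}\label{T2}
Fix $0<\alpha<1/2$, $\Theta>0$ and $0<\zeta<1$.

\emph{(i)} Let $0<\gamma<1$ and $z\ge2\Theta$. Then $V(\alpha)>V^*(\alpha)$ if and only if $\ell(z)<\Theta/(1-\gamma)$, that is, if and only if the control $g(z)\theta/\Theta$ differs from Merton's.

\emph{(ii)} For $0<\gamma\le1$, with no condition relating $z$ and $\Theta$,
\[
V(\alpha)\ge1+\alpha(V_M-1).
\]
In particular, $V(\alpha)=\infty$ for $\gamma=1$.
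\end{theorem}

By contrast, $V^*(\alpha)$ is finite for $\gamma=1$ and $z\ge2\Theta$; see \cite[Section 3.2]{CP}.

\subsection{The constraint on the ordinary quantile}

The variable $Q_t$ is chosen in \cite{CP} so that $X_t/Q_t$ has $\alpha$-quantile one. The constant $q_\alpha(X_t)$ also has this property, and it gives the usual VaR. The corresponding problem is to find
\[
V^\circ(\alpha)=\sup\{J(y):\ y\in\cY,\ q_\alpha(Z_t)\ge L\text{ for all }t\in[0,T]\}.
\]
Let $0<\gamma<1$, $U(s)=s^\gamma$, $I=(U')^{-1}$ and $p=U'(L)$. Put $D_u=\exp(-\Theta B_u-\Theta^2u/2)$, and define $\eta>0$ and $V_0$ by
\[
\E\big[D_1\max(L,I(\eta D_1))\big]=1,\qquad V_0=\E\,U\big(\max(L,I(\eta D_1))\big).
\]
Thus $V_0$ is the classical value of portfolio insurance with floor $L$; see \cite{GV,BS}.

\begin{theorem}\label{T3}
Fix $0<\gamma<1$, $\Theta>0$ and $0<\zeta<1$. As $\alpha\to0$,
\[
V^\circ(\alpha)=V_0+L\alpha b_\alpha\big(1+O(z^{-1/4})\big),\qquad
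b_\alpha=\sqrt{\eta p}\,\exp\Big(\frac{\Theta z}{2}-\frac{\Theta^2}{4}\Big).
\]
\end{theorem}

\begin{remark}
With a bound at maturity only, insurance is given up where the state price exceeds its upper $\alpha$-quantile \cite{BS}. For $\eta D_1$ this quantile is $\eta e^{\Theta z-\Theta^2/2}$, and $b_\alpha$ is its geometric mean with $p$. The strategy constructed in the proof takes the risk of falling below the floor just after the time when $h(t)=1/2$, in the states where $\eta D_{1/2}$ exceeds approximately $b_\alpha$.
\end{remark}

\section{Proofs}\label{S4}

In this section $C$ and $c$ denote positive constants that may change from line to line. In Sections~\ref{P1} and~\ref{P3} they depend only on $\gamma$, $\Theta$ and $\zeta$. Standard facts of stochastic calculus are used as in \cite{RY}.

\subsection{Proof of Theorem~\ref{T1}}\label{P1}

\emph{Step 1: the stopped controls.}
Consider \eqref{strat} with $0<k\le z$ and any $u_0\in(0,1)$. Write $g=g(k)$ and
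\[
K_s(r)=\big(\tfrac12g^2-g\Theta\big)r^2+sgr .
\]
Since $0<g\le\ell(k)$, we have
\begin{equation}\label{K}
K_k(1)\le a,\qquad K_k'(r)\ge g\min(k,\,k+g-2\Theta)\quad\text{for }0\le r\le1 .
\end{equation}
We claim that \eqref{con} holds if $k+g>2\Theta$ and there is $u_1\in(u_0,1)$ such that
\begin{equation}\label{feas}
\P\big(B_u<-k\sqrt u\text{ on }[u_0,u_1]\big)<\alpha,\qquad
K_z(r)\le a\quad\text{for }0\le r\le\sqrt{u_1}.
\end{equation}
There is nothing to check when $h(t)=0$. Let $u=h(t)>0$ and $r=\sqrt{u\wedge\varsigma}$. By \eqref{clock}, $\xi_t=B_{u\wedge\varsigma}/r$ and the left side of \eqref{con} is $K_{-\tau_t}(r)$. On $\{\xi_t<-k\}$ the boundary has not been hit during $[u_0,u]$, so $\xi_t=B_u/\sqrt u$. Hence $\P(\xi_t\le s)\le\Phi(s)<\alpha$ for $s<-z$, which gives $\tau_t\ge-z$. With the second condition in \eqref{feas}, this settles the case $u\le u_1$. If $u>u_1$, then $\{\xi_t<-k\}$ is contained in the event in \eqref{feas}. So $\tau_t\ge-k$, and \eqref{K} proves the claim.

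Let $\widetilde\P$ have density $\exp(\gamma gB_1-\gamma^2g^2/2)$. By \eqref{Z}, \eqref{clock} and optional stopping,
\begin{equation}\label{Jstop}
J(y)=\widetilde\E\,e^{\gamma G(g)\varsigma}\ge1+H(k)\,\widetilde\P(\varsigma=1).
\end{equation}
Now let $2\Theta\le k\le z$. Take $u_0$ from \eqref{u0} and $u_1=((k-\Theta)/z)^2$. By symmetry and \eqref{surv}, the probability in \eqref{feas} is at most $\alpha\bar\Phi(k)<\alpha$. For $r\le\sqrt{u_1}$ we have $K_z(r)\le g^2/2+(k-\Theta)g\le a$. Thus $y^k$ satisfies \eqref{con}. Under $\widetilde\P$ the process $B$ has positive drift, so \eqref{surv} gives
\[
\widetilde\P(\varsigma=1)\ge\P\big(B_u>-k\sqrt u\text{ on }[u_0,1]\big)\ge\big(1-2\lambda(-k)\big)u_0^{\lambda(-k)} .
\]
This proves (i).

\medskip
\emph{Step 2: maximisation in $k$.}
As $k\to\infty$, Lemma~\ref{L1} and the identity $\ell'(k)=-\ell(k)/\sqrt{2a+(k-\Theta)^2}$ give
\begin{equation}\label{asy}
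\rho(k)\sim\frac{4\varphi(k)}{k},\qquad H(k)\sim\frac{\gamma a\Theta}{k},\qquad (\ln H)'(k)\sim-\frac1k .
\end{equation}
The equation for $k_\alpha$ gives
\begin{equation}\label{ka}
k_\alpha^2=2\ln N+\ln k_\alpha^2+\ln\frac8\pi=2\ln N+\ln\ln N+\ln\frac{16}\pi+o(1).
\end{equation}
Put $w=(k_\alpha^2-k^2)/2$, so that $\varphi(k)=e^w\varphi(k_\alpha)$. Uniformly for $|w|\le4$,
\begin{equation}\label{window}
\ln\frac{H(k)}{H(k_\alpha)}=\frac{w+o(1)}{k_\alpha^2},\qquad N\rho(k)=\frac{e^w+o(1)}{k_\alpha^2}.
\end{equation}
The maximum of $w-e^w$ is $-1$, attained at $w=0$.

The other values of $k$ do not contribute to $\Psi$. For $w<-4$, monotonicity of $H$ gives $\ln(H(k)/H(k_\alpha))\le(-4+o(1))/k_\alpha^2$. Next fix $k_0>0$ such that $\rho(k)\ge2\varphi(k)/k$ and $-(\ln H)'(k)\le2/k$ for $k\ge k_0$. If $k\ge k_0$ and $w>4$, then $k_\alpha-k\le2w/k_\alpha$, and so
\[
\ln\frac{H(k)}{H(k_\alpha)}-N\rho(k)\le\frac{4w-e^w/2}{kk_\alpha}\le-\frac{2}{k_\alpha^2}.
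\]
Finally, for $0\le k\le k_0$ we have $\alpha^{\rho(k)}H(k)\le C\alpha^{\rho(k_0)}=o(H(k_\alpha))$. Hence, for small $\alpha$, the supremum defining $\Psi$ may be restricted to $|w|\le4$, and
\begin{equation}\label{Psi}
\Psi(\alpha)=H(k_\alpha)\exp\Big(-\frac{1+o(1)}{k_\alpha^2}\Big).
\end{equation}
For $|w|\le4$ and small $\alpha$ we have $2\Theta\le k\le z$ and $\lambda(-k)=O(1/N)$. Also $z^2\sim2N$. Therefore \eqref{low} yields
\begin{equation}\label{low2}
J(y^k)\ge1+\alpha^{\rho(k)}H(k)-C\,\frac{\ln N}{N}\qquad\text{for }|w|\le4 .
\end{equation}

\medskip
\emph{Step 3: an upper bound for all controls.}
Let $y\in\cY$ satisfy \eqref{con}. Put $k=-\tau_T\in\mathbb R$ and $\nu=\|y\|_T^2$. Since $(y,\theta)_T\le\Theta\sqrt\nu$, the constraint at time $T$ gives $\nu\le\ell(k)^2$.

Continue $M$ after time $T$ by the increments of $W_1$. By the Dambis--Dubins--Schwarz theorem, $M_T=\beta_\nu$, where $\beta$ is a Brownian motion in a filtration for which $\nu$ is a stopping time. By the definition of $\tau_T$,
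\begin{equation}\label{qT}
\P(\beta_\nu<-k\sqrt\nu)\le\alpha .
\end{equation}
Put $\mathcal E_s=\exp(\gamma\beta_s-\gamma^2s/2)$ and $v=N^{-2}$. Then
\[
J(y)\le\E\big[e^{\gamma G(\sqrt\nu)}\mathcal E_\nu\big],\qquad
G(\sqrt\nu)\le\min\big(G(g(k)),\,\Theta\sqrt\nu\big),\qquad \E\,\mathcal E_\nu=1 .
\]
Optional stopping gives $\E[\mathcal E_\nu;\nu>v]=\E[\mathcal E_v;\nu>v]\le\P(\nu>v)+(e^{\gamma^2v}-1)^{1/2}$. Separating the events $\{\nu>v\}$ and $\{\nu\le v\}$, we obtain
\begin{equation}\label{up}
J(y)\le1+H(k)\,\P(\nu>v)+C/N .
\end{equation}
Write $\epsilon_N=\ln^3N/N$. Define $k_1>0$ by $\varphi(k_1)=\ln^2N/N$, so that $k_1\sim\sqrt{2\ln N}$, and put $k_2=2\sqrt{\ln N}$. We show that for small $\alpha$, uniformly in $k$,
\begin{equation}\label{goal}
H(k)\,\P(\nu>v)\le\Psi(\alpha)+C\epsilon_N .
\end{equation}

If $k>k_2$, then $H(k)\le H(k_2)\le\Psi(\alpha)$ by \eqref{asy}, \eqref{ka} and \eqref{Psi}.

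If $-N\le k\le k_2$, put $\hat k=\max(k,k_1)$. Then \eqref{qT} also holds with $\hat k$ in place of $k$, and $\nu\le CN^2$. By Lemma~\ref{L1}, $\lambda(\hat k)\le C\ln N$ and $\hat k\lambda(-\hat k)\le C\epsilon_N$. Since $\lambda(-\hat k)=\rho(\hat k)\lambda(\hat k)$, Lemma~\ref{L3} gives
\[
\P(\nu>v)\le e^{-N'\rho(\hat k)}+C\epsilon_N,\qquad N'=N-C\ln^2N .
\]
For all $s\ge0$ we have $e^{-N's}-e^{-Ns}\le(N-N')se^{-N's}\le(N-N')/N'$. Hence $\P(\nu>v)\le\alpha^{\rho(\hat k)}+C\epsilon_N$. This proves \eqref{goal} when $k\ge k_1$. It also proves it when $k<k_1$, because $N\rho(k_1)\sim4\ln^2N/k_1$ implies $\alpha^{\rho(k_1)}\le1/N$.

If $k<-N$, cover $[v,\ell(k)^2]$ by at most $C\ln|k|$ intervals of the form $[s,2s]$. For each of them, $\P(\max_{[0,2s]}\beta\ge|k|\sqrt s)\le e^{-k^2/4}$. Together with \eqref{qT}, this gives
\[
\P(\nu>v)\le\alpha+Ce^{-k^2/4}\ln|k|\le C/N .
\]
So \eqref{goal} holds in all cases. Combining \eqref{low2}, \eqref{up} and \eqref{goal} proves (ii).

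\medskip
\emph{Step 4: the effective quantile.}
The error in \eqref{main} is $o(H(k_\alpha)/k_\alpha^2)$, so \eqref{Psi} also holds with $V(\alpha)-1$ in place of $\Psi(\alpha)$. By \eqref{window}, the root $\kappa_\alpha$ of $H(\kappa)=V(\alpha)-1$ corresponds to $w=-1+o(1)$. Thus $\kappa_\alpha^2=k_\alpha^2+2+o(1)$, and \eqref{ka} gives the expansion. The two equivalences follow from \eqref{asy} and \eqref{CP}. The last assertion follows from \eqref{low2} and \eqref{window} at $w=0$. \qed

\subsection{Proof of Theorem~\ref{T2}}

(i) If $\ell(z)\ge\Theta/(1-\gamma)$, then \eqref{CP} gives $V^*=V=V_M$. Suppose that $\ell(z)<\Theta/(1-\gamma)$, so that $H'(z)<0$. We use the control \eqref{strat} with $k=z-\varepsilon$ and $g=g(k)$, and let $\varepsilon\downarrow0$.

For small $\varepsilon$ we have $k+g>2\Theta$. By \eqref{K}, $K_k'\ge\delta_0$ on $[0,1]$ for some $\delta_0>0$ independent of $\varepsilon$. Hence
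\[
K_z(r)\le a-\delta_0(1-r)+\varepsilon g ,
\]
and the second condition in \eqref{feas} holds with $\sqrt{u_1}=1-\varepsilon g/\delta_0$.

Take $u_0=e^{-\varepsilon}u_1$. The standard normal variables $n_i=B_{u_i}/\sqrt{u_i}$, $i=0,1$, have correlation $e^{-\varepsilon/2}$. The event $\{-k-\sqrt\varepsilon\le n_0<-k\}$ has probability at least $c\sqrt\varepsilon$. On this event, the conditional probability of $\{n_1\ge-k\}$ given $n_0$ is bounded away from zero. Therefore
\[
\P(n_0<-k,\ n_1<-k)\le\Phi(-k)-c\sqrt\varepsilon\le\alpha+\varepsilon-c\sqrt\varepsilon<\alpha
\]
for small $\varepsilon$. So \eqref{feas} holds, and the control satisfies \eqref{con}.

We have $1-u_0=O(\varepsilon)$. Since $B$ is continuous and $B_1\ne-z$ a.s., $\P(\varsigma<1)\to0$. The densities of $\widetilde\P$ are bounded in $L_2$, so $\widetilde\P(\varsigma<1)\to0$ and $\widetilde\E(1-\varsigma)=o(\varepsilon)$. The equality in \eqref{Jstop} now gives
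\[
J(y)=1+H(z-\varepsilon)-o(\varepsilon)=V^*(\alpha)+|H'(z)|\,\varepsilon+o(\varepsilon),
\]
which exceeds $V^*(\alpha)$ for small $\varepsilon$.

\medskip
(ii) Fix $g>0$. Let $0<\delta<\alpha$ satisfy $\delta/2+z\sqrt\delta\le a$. By the law of the iterated logarithm at zero, there is $u_0\in(0,\delta)$ such that
\[
\varsigma=\inf\{u\ge u_0:\ B_u\ge(g+1)\sqrt u\}\quad\text{satisfies}\quad\P(\varsigma>\delta)<\delta .
\]
Choose $E\in\cB_\delta$ with $\P(E)=\alpha-\delta$, and use \eqref{clock} with
\[
\chi_u=\one_{\{u\le\varsigma\wedge\delta\}}+g\,\one_E\,\one_{\{u>\delta\}} .
\]
If $h(t)\le\delta$, then $\|y\|_t^2\le\delta$, and $\xi_t=B_{h(t)}/\sqrt{h(t)}$ on $\{\xi_t<0\}$. So $\tau_t\ge-z$, and \eqref{con} holds at $t$ by the choice of $\delta$. If $h(t)>\delta$, then
\[
\P(\xi_t<g+1)\le\P(\varsigma>\delta)+\P(E)<\alpha .
\]
So $\tau_t\ge g+1\ge\|y\|_t$, and the left side of \eqref{con} is nonpositive.

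Choose $t_\delta$ with $h(t_\delta)=\delta$. As $\delta\to0$ we have $Z_{t_\delta}^\gamma\to1$ in $L_1$, and therefore
\[
J(y)=\E\Big[Z_{t_\delta}^\gamma\big(\one_{E^c}+\one_Ee^{\gamma(1-\delta)G(g)}\big)\Big]\longrightarrow1+\alpha\big(e^{\gamma G(g)}-1\big).
\]
Taking the supremum over $g$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{T3}}\label{P3}

Throughout, $\alpha$ is small, and we use $\alpha\sim\varphi(z)/z$. Let $\Q$ be the measure with density $D_1$. Put
\[
\omega_u=-B_u-\tfrac12\Theta u,\qquad Y_u=\eta D_u=\eta e^{\Theta\omega_u},\qquad m=\frac{\ln(p/\eta)}{2\Theta}.
\]
The process $\omega$ is a Brownian motion with drift $-\Theta/2$ under $\P$ and drift $\Theta/2$ under $\Q$. A level $b=\sqrt{\eta p}\,e^{\Theta A}$ satisfies
\begin{equation}\label{lev}
b/\eta=e^{\Theta(A+m)},\qquad b/p=e^{\Theta(A-m)} .
\end{equation}
Steps 1--3 prove the upper bound, and Steps 4--6 the lower bound.

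\medskip
\emph{Step 1: a dual inequality.}
Let
\[
\psi(s)=\sup_{x\ge L}\{U(x)-U(L)-s(x-L)\},\qquad s>0 .
\]
The supremum is attained at $\max(L,I(s))$, so $V_0=U(L)+\E\psi(Y_1)+\eta\zeta$. The function $\psi$ is nonnegative and nonincreasing. It vanishes for $s\ge p$, and it is at most $C(p/s)^{\gamma/(1-\gamma)}$ for $s<p$. Hence, with $C$ independent of $q$,
\begin{equation}\label{psi}
\psi(s)\le C(p/s)^{q/\Theta}\qquad\text{for all }s>0\text{ and }q\ge q_0:=\frac{\gamma\Theta}{1-\gamma}.
\end{equation}
Given a positive continuous function $b$ on $[0,1]$, define
\[
\widehat Y_u=Y_u\min\Big(1,\ \min_{s\le u}\frac{b(s)}{Y_s}\Big)\le b(u).
\]
Let $y\in\cY$ satisfy $q_\alpha(Z_t)\ge L$ for all $t$, so that $\P(Z_t<L)\le\alpha$. Let $\Lambda$ be the local time of $Z$ at $L$. By Tanaka's formula and integration by parts,
\[
Y_{h(t)}(Z_t-L)^+-\frac12\int_0^tY_{h(s)}\dd\Lambda_s
\]
is a local martingale that starts at $\eta\zeta$. The ratio $\widehat Y/Y$ is continuous, nonincreasing and at most one. A second integration by parts, followed by localisation and Fatou's lemma, gives
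\[
\E\big[\widehat Y_1(Z_T-L)^+\big]\le\eta\zeta+\frac12\E\int_0^Tb(h(t))\dd\Lambda_t .
\]
Since $U(x)\le U(L)+\psi(s)+s(x-L)^+$ for all $x,s>0$, we conclude that
\begin{equation}\label{dual}
J(y)-V_0\le\E\big[\psi(\widehat Y_1);\ \widehat Y_1<Y_1\big]+\frac12\E\int_0^Tb(h(t))\dd\Lambda_t .
\end{equation}
We apply this with $z_+=z-\Theta/2+z^{-1/2}$ and the barrier $b$ defined by
\[
A(u)=\min\Big(\frac{z_+}2,\ |m|+q_0+z_+\sqrt{u(1-u)}\Big),\qquad
b_0(u)=\sqrt{\eta p}\,e^{\Theta A(u)},\qquad b(u)=e^{1/z}b_0(u).
\]

\medskip
\emph{Step 2: the first term in \eqref{dual}.}
Fix $0<u<1$ and write $A=A(u)\ge|m|+q_0$. By \eqref{lev} and the Gaussian tail bound,
\[
\P(Y_u>b_0(u))\le\exp\Big(-\frac{(A+m)^2}{2u}-\frac{\Theta(A+m)}2\Big).
\]
By \eqref{psi} with $q=(A-m)/(1-u)$,
\[
\E\,\psi\Big(\frac{b_0(u)Y_1}{Y_u}\Big)\le C\,\E\,e^{q(\omega_u-\omega_1-A+m)}
=C\exp\Big(-\frac{(A-m)^2}{2(1-u)}+\frac{\Theta(A-m)}2\Big).
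\]
The choice of $A(u)$ ensures that
\[
\frac{(A+m)^2}{u}+\frac{(A-m)^2}{1-u}\ge\max\Big(4A^2,\ \frac{(A-|m|)^2}{u(1-u)}\Big)\ge z_+^2 .
\]
Since $Y_u$ and $Y_1/Y_u$ are independent, it follows that
\begin{equation}\label{onept}
\E\Big[\psi\Big(\frac{b_0(u)Y_1}{Y_u}\Big);\ Y_u>b_0(u)\Big]\le Ce^{-z_+^2/2}.
\end{equation}

Take $n=\lceil z^6\rceil$ and the grid points $i/n$, $1\le i\le n-1$. Let $\Omega_0$ be the event that $\ln(Y/b_0)$ differs from its value at each grid point by at most $1/z$ within distance $1/n$ of that point. Over such a distance $A$ changes by $O(z^{-2})$. So the reflection principle gives $\P(\Omega_0^c)\le Cne^{-cz^4}$. Moreover, $\E\psi(\widehat Y_1)^2\le C$, by \eqref{psi} and the bound $\widehat Y_1\ge Y_1\min(1,\sqrt{\eta p}/\max_uY_u)$.

On $\{\widehat Y_1<Y_1\}$ there is $s$ with $Y_s>b(s)$ and $\widehat Y_1=b(s)Y_1/Y_s$. If $\Omega_0$ also occurs, a nearest grid point $u$ satisfies $Y_u/b_0(u)\ge Y_s/b(s)>1$, and so $\widehat Y_1\ge b_0(u)Y_1/Y_u$. We sum \eqref{onept} over the grid and use the Cauchy--Schwarz inequality on $\Omega_0^c$. This gives
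\begin{equation}\label{first}
\E\big[\psi(\widehat Y_1);\ \widehat Y_1<Y_1\big]\le Cz^6e^{-z_+^2/2}\le Cz^7e^{-\sqrt z}\,\alpha b_\alpha .
\end{equation}

\medskip
\emph{Step 3: the second term in \eqref{dual}.}
The maximum of $b$ is $\bar b=b_\alpha(1+O(z^{-1/2}))$. We have $\sqrt{u(1-u)}\le\frac12-(u-\frac12)^2$. Hence, for $0<r<1$, the set $\{u:b(u)>r\bar b\}$ is an interval of length at most $C\sqrt{(1+|\ln r|)/z}$. By Fubini's theorem and Lemma~\ref{L4},
\[
\frac12\E\int_0^Tb(h(t))\dd\Lambda_t
\le\bar b\,L\alpha\int_0^1\Big(1+C\Big(\frac{1+|\ln r|}{z}\Big)^{1/4}\Big)\dd r
\le L\alpha b_\alpha\big(1+Cz^{-1/4}\big).
\]
Together with \eqref{dual} and \eqref{first}, this proves the upper bound.

\medskip
\emph{Step 4: the states in which capital is saved.}
Put
\[
\Gamma_1=(I(Y_1)-L)^+,\qquad \Gamma_u=\E_\Q[\Gamma_1\mid\cB_u],\qquad w_u=\E[U(L+\Gamma_1)\mid\cB_u].
\]
Then $\Gamma_0=\zeta$. The processes $\Gamma$ and $w$ are continuous and have square integrable suprema under $\P$. For $u<1$, both $\Gamma_u$ and $w_u$ are positive increasing functions of $B_u$.

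Now let $A=(z-\Theta/2-z^{-1/2})/2$ and $\underline b=\sqrt{\eta p}\,e^{\Theta A}=b_\alpha(1+O(z^{-1/2}))$. The event $\{A+m\le\omega_{1/2}\le A+m+1/z\}$ is contained in $\{Y_{1/2}\ge\underline b\}$, and its $\P$-probability is at least $cz^{-1}e^{-(A+m+\Theta/4)^2}$. We have $\Gamma_1\ge c/z$ whenever $\omega_1\le2m-1/z$. So on that event
\[
\Gamma_{1/2}\ge\frac cz\,\Q\big(\omega_1-\omega_{1/2}\le-A+m-2/z\big)\ge cz^{-2}e^{-(A-m+\Theta/4)^2}.
\]
Consequently
\[
\E[\Gamma_{1/2};\ Y_{1/2}\ge\underline b]\ge cz^{-3}e^{-(z-z^{-1/2})^2/2}>L\alpha .
\]
By continuity there is $b'\ge\underline b$ such that the event $E=\{Y_{1/2}\ge b'\}$ satisfies
\begin{equation}\label{E}
\E[\Gamma_{1/2};E]=L\alpha(1-1/z).
\end{equation}
Since $D_{1/2}\ge\underline b/\eta$ on $E$,
\[
s:=\E_\Q[\Gamma_{1/2};E]\ge s_0:=\eta^{-1}\underline b\,L\alpha(1-1/z).
\]

\medskip
\emph{Step 5: a knock-out claim.}
On $E$ the investor will hold only $L$ at $u=1/2$, and will recover the option $\Gamma$ through a short bet. The bets are staggered, so that few of them are open at any one time.

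Split $E$ into sets $E_1,\dots,E_n\in\cB_{1/2}$ with $\P(E_i)\le\alpha/(2z)$. Let $u_i=1/2+i\delta$ for $0\le i\le n$, where $0<\delta<1/(2n)$. Define the $\cB_{u_{i-1}}$-measurable threshold $l_i$ by
\begin{equation}\label{thr}
\E_\Q\big[(L+\Gamma_{u_i})\one_{\{B_{u_i}<l_i\}}\mid\cB_{u_{i-1}}\big]=\Gamma_{u_{i-1}} .
\end{equation}
This is possible because the left side increases continuously and strictly from $0$ to $L+\Gamma_{u_{i-1}}$ as the threshold runs through $\mathbb R$. Put
\[
F_i=E_i\cap\{B_{u_i}<l_i\},\qquad F=\bigcup_{i=1}^nF_i,\qquad
\Xi_u=\E_\Q\big[(L+\Gamma_1)\one_{F^c}\mid\cB_u\big].
\]
On $E^c$ we have $\Xi_u=L+\Gamma_u$ for $u\ge1/2$. On $E_i$ we have $\Xi_u=L$ for $1/2\le u\le u_{i-1}$, by \eqref{thr}, and $\Xi_u=(L+\Gamma_u)\one_{F_i^c}$ for $u\ge u_i$. In particular $\Xi_{1/2}=L+\Gamma_{1/2}\one_{E^c}$. So $\Xi_0=1-s$, and $\Xi_u\ge L$ for $u\le1/2$. Each $u$ lies in at most one of the intervals $(u_{i-1},u_i)$, and hence
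\[
\P(\Xi_u<L)\le\P(F)+\frac{\alpha}{2z},\qquad0\le u\le1 .
\]
Under $\Q$ the process $B$ has negative drift, so \eqref{thr} gives
\[
\P(F_i\mid\cB_{u_{i-1}})\le\Q(F_i\mid\cB_{u_{i-1}})\le\one_{E_i}\Gamma_{u_{i-1}}/L .
\]
Given $\cB_{u_{i-1}}$, the variables $w_{u_i}$ and $\one_{F_i}$ are oppositely monotone functions of $B_{u_i}$. Their conditional covariance is therefore nonpositive, and we obtain
\[
\P(F)\le\frac1L\sum_{i=1}^n\E[\Gamma_{u_{i-1}};E_i],\qquad
\E[U(L+\Gamma_1);F]\le\frac1L\sum_{i=1}^n\E[w_{u_{i-1}}\Gamma_{u_{i-1}};E_i].
\]
Let $\delta\to0$ with $\alpha$ and $n$ fixed. By \eqref{E}, the first bound tends to $\alpha(1-1/z)$. The second tends to $L^{-1}\E[w_{1/2}\Gamma_{1/2};E]$, which is at most $C\alpha$ because $E\subset\{B_{1/2}\le0\}$. We may thus fix $\delta$ so that
\begin{equation}\label{Xi}
\sup_{0\le u\le1}\P(\Xi_u<L)<\alpha,\qquad \E[U(L+\Gamma_1);F]\le C\alpha .
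\end{equation}

\medskip
\emph{Step 6: the strategy.}
We invest the saved capital $s$ in the option and keep a small amount in the bond:
\[
Z_t=\alpha+(1-\alpha)\Big(\Xi_{h(t)}+\frac s\zeta\,\Gamma_{h(t)}\Big).
\]
This is a continuous $\Q$-martingale with $Z_0=1$ and $Z\ge\alpha$. By martingale representation it has the form \eqref{Z} for some $y\in\cY$. By \eqref{Xi}, $\P(Z_t<L)<\alpha$, so $q_\alpha(Z_t)\ge L$ for all $t$. Subadditivity of $U$ and \eqref{Xi} give
\[
J(y)\ge(1-\alpha)\,\E\,U\Big(L+\Gamma_1+\frac{s_0}{\zeta}\Gamma_1\Big)-C\alpha .
\]
We have $U'(L+\Gamma_1)\Gamma_1=Y_1\Gamma_1$ and $\E[Y_1\Gamma_1]=\eta\zeta$, and $U''$ is bounded on $[L,\infty)$. By Taylor's formula,
\[
J(y)\ge V_0+\eta s_0-Cs_0^2-C\alpha\ge V_0+L\alpha b_\alpha\big(1-Cz^{-1/2}\big).
\]
This proves the lower bound. \qed

\appendix
\section{Appendix}

\subsection{Properties of the eigenvalue \eqref{lam}}

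In this appendix $\|\cdot\|_q$ denotes the norm of $L_q(\varphi)$. By Sturm--Liouville theory, the minimum in \eqref{lam} is attained at a function $f_c$ that is positive on $(c,\infty)$ and smooth on $[c,\infty)$, where it satisfies $f_c''-xf_c'=-2\lambda(c)f_c$. We normalise it by $\|f_c\|_1=1$. Integrating the equation gives
\begin{equation}\label{der}
\varphi(x)f_c'(x)=2\lambda(c)\Upsilon(x),\qquad \Upsilon(x)=\int_x^\infty f_c\,\varphi,\qquad x>c .
\end{equation}
In particular, $f_c$ is nondecreasing and $f_c'(c+)=2\lambda(c)/\varphi(c)$. The following estimates are of a classical type \cite{Br,Sh,No}; we include a proof.

\begin{lemma}\label{L1}
For $c\in\mathbb R$ and $0<u_0<u_1\le1$,
\begin{equation}\label{surv}
\big(1-2\lambda(c)\big)\Big(\frac{u_0}{u_1}\Big)^{\lambda(c)}
\le\P\big(B_u>c\sqrt u\text{ on }[u_0,u_1]\big)
\le\bar\Phi(c)\Big(\frac{u_0}{u_1}\Big)^{\lambda(c)} .
\end{equation}
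As $k\to\infty$,
\[
\lambda(k)\sim\frac{k^2}8,\qquad \lambda(-k)\sim\frac{k\varphi(k)}2,\qquad
\int(1-f_{-k})^+\varphi=O\big(k\lambda(-k)\big).
\]
\end{lemma}

\begin{proof}
The Gaussian Poincar\'e inequality gives $\|f_c\|_2^2-1\le\|f_c'\|_2^2=2\lambda(c)\|f_c\|_2^2$, that is,
\begin{equation}\label{poin}
\|f_c\|_2^{-2}\ge1-2\lambda(c).
\end{equation}
The process $e^{-s/2}B_{e^s}$ is a stationary Ornstein--Uhlenbeck process with generator $(f''-xf')/2$. Its semigroup $P^c_s$, killed at $c$, is self-adjoint on $L_2((c,\infty),\varphi)$, with top eigenvalue $e^{-\lambda(c)s}$ and eigenfunction $f_c$. The probability in \eqref{surv} is $\langle1,P_s^c1\rangle$ with $s=\ln(u_1/u_0)$. By the spectral theorem it lies between $e^{-\lambda(c)s}\|f_c\|_2^{-2}$ and $e^{-\lambda(c)s}\bar\Phi(c)$. This proves \eqref{surv}.

The substitution $w=f\sqrt\varphi$ turns $\int(f')^2\varphi$ into $\int\big((w')^2+(x^2/4-1/2)w^2\big)$. We bound the potential from below on $[k,\infty)$, and we test with $w=\sin(\pi(x-k))$ on $[k,k+1]$. For $k\ge0$ this gives
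\[
k^2/4-1/2\le2\lambda(k)\le\pi^2+(k+1)^2/4 .
\]

Now let $f=f_{-k}$ and $\lambda=\lambda(-k)$. By \eqref{der},
\[
1=\int_{-k}^\infty f'\,\bar\Phi=2\lambda\int_{-k}^\infty\frac{\Upsilon\bar\Phi}{\varphi}.
\]
Since $f$ is nondecreasing with mean one, $\bar\Phi\le\Upsilon\le\min(1,\|f\|_2\bar\Phi^{1/2})$. The last integral is therefore at least $\int_{-k}^0\bar\Phi^2/\varphi\sim1/(k\varphi(k))$. Hence $\lambda\to0$, and $\|f\|_2\le2$ for large $k$ by \eqref{poin}. The same integral is then at most $\int_{-k}^01/\varphi+C\sim1/(k\varphi(k))$. This gives the asymptotics of $\lambda$. Finally,
\[
\int(1-f)^+\varphi=\frac12\|f-1\|_1\le\|f-f(0)\|_1=\int f'(x)\bar\Phi(|x|)\dd x
\le C\lambda\int_{-k}^\infty\Upsilon\le Ck\lambda ,
\]
where we used $\bar\Phi(|x|)\le C\varphi(x)$ and \eqref{der}.
\end{proof}

\subsection{An inequality for stopped Brownian motion}

Let $\beta$ be a standard Brownian motion with respect to some filtration, and let $k\ge0$. Put $\lambda_0=\lambda(-k)$ and $\lambda_1=\lambda(k)$, so that $\lambda_0\le\lambda_1$. Define
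\[
\Pi^0_v=v^{\lambda_0}f_{-k}(\beta_v/\sqrt v),\qquad
\Pi^1_v=v^{\lambda_1}f_k(-\beta_v/\sqrt v),\qquad \Pi^0_0=\Pi^1_0=0 .
\]
The first process is positive exactly above the curve $-k\sqrt v$, and the second exactly below it.

\begin{lemma}\label{L2}
Both processes are submartingales. For every bounded stopping time $\nu$,
\[
\E\,\Pi^0_\nu\le\big(\E\,\Pi^1_\nu\big)^{\rho(k)} .
\]
\end{lemma}

\begin{proof}
Let $\mathrm d\mathcal L_s$ be the local time measure at $-k$ of the process $e^{-s/2}\beta_{e^s}$, $s\in\mathbb R$. By \eqref{der}, the derivatives of $f_{-k}(x)$ and $f_k(-x)$ jump at $x=-k$ by $2\lambda_0/\varphi(k)$ and $2\lambda_1/\varphi(k)$ respectively. The It\^o--Tanaka formula and the eigenvalue equation give
\[
\Pi^i_{e^s}=m^i_s+\frac{\lambda_i}{\varphi(k)}\int_{-\infty}^se^{\lambda_ir}\dd\mathcal L_r,\qquad i=0,1,
\]
where $m^i$ is a square integrable martingale that vanishes at $-\infty$. The formula may be started at $-\infty$ because $\lambda_i>0$ and $f_{\pm k},f_{\pm k}'\in L_2(\varphi)$. This proves the submartingale property.

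Since $\E\Pi^i_{e^s}=e^{\lambda_is}$, the expectation of the measure $\mathrm d\mathcal L_s$ is $\varphi(k)\dd s$. So the expectation of the measure $\one_{\{e^s\le\nu\}}\dd\mathcal L_s$ is $\varphi(k)w(s)\dd s$ for some function $w$ with $0\le w\le1$. By optional stopping,
\[
\E\,\Pi^i_\nu=\int_{\mathbb R}\lambda_ie^{\lambda_is}w(s)\dd s,\qquad i=0,1,
\]
with the same $w$ for both values of $i$. If $w=0$ a.e., there is nothing to prove. Otherwise define $s_0$ by $e^{\lambda_1s_0}=\E\Pi^1_\nu$. The function $w-\one_{(-\infty,s_0]}$ is nonpositive to the left of $s_0$ and nonnegative to the right, while $e^{(\lambda_0-\lambda_1)s}$ is nonincreasing. Hence
\[
\int e^{\lambda_0s}\big(w-\one_{(-\infty,s_0]}\big)\dd s
\le e^{(\lambda_0-\lambda_1)s_0}\int e^{\lambda_1s}\big(w-\one_{(-\infty,s_0]}\big)\dd s=0 .
\]
Thus $\E\Pi^0_\nu\le e^{\lambda_0s_0}=(\E\Pi^1_\nu)^{\rho(k)}$.
\end{proof}

\begin{lemma}\label{L3}
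There are absolute constants $C$ and $k_*$ with the following property. Let $k\ge k_*$, $N\ge2$ and $\bar v>0$. Let $\nu\le\bar v$ be a stopping time with $\P(\beta_\nu<-k\sqrt\nu)\le e^{-N}$. Then, for every $v>0$,
\[
\P(\nu>v)\le\Big(\frac{9N\bar v}{v}\Big)^{\lambda(-k)}e^{-(N-1)\rho(k)}+Ck\lambda(-k).
\]
\end{lemma}

\begin{proof}
Let $P_s$ be the Ornstein--Uhlenbeck semigroup on $\mathbb R$ with generator $(f''-xf')/2$. Nelson's hypercontractivity theorem \cite{Ne} states that $\|P_sf\|_q\le\|f\|_2$ for $q=1+e^s$. The submartingale property gives $f_k\le e^{\lambda_1s}P_sf_k$. Hence
\[
\|f_k\|_q\le(q-1)^{\lambda_1}\|f_k\|_2,\qquad q\ge2 .
\]
The case $q=4$ and the inequality $\|f_k\|_2\le\|f_k\|_1^{1/3}\|f_k\|_4^{2/3}$ give $\|f_k\|_2\le9^{\lambda_1}$. Therefore $\|f_k\|_N\le(9N)^{\lambda_1}$.

The process $(\Pi^1)^N$ is a submartingale, and $\P(\Pi^1_\nu>0)\le e^{-N}$. By H\"older's inequality,
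\[
\E\,\Pi^1_\nu\le\big(\E(\Pi^1_{\bar v})^N\big)^{1/N}e^{-(N-1)}\le(9N\bar v)^{\lambda_1}e^{-(N-1)} .
\]
On the other hand, $\Pi^0$ is a nonnegative submartingale, so
\[
\E\,\Pi^0_\nu\ge\E[\Pi^0_v;\ \nu>v]\ge v^{\lambda_0}\Big(\P(\nu>v)-\int(1-f_{-k})^+\varphi\Big).
\]
Lemmas~\ref{L2} and~\ref{L1} now give the result.
\end{proof}

\subsection{The local time of wealth at the floor}

\begin{lemma}\label{L4}
Let $y\in\cY$ satisfy $\P(Z_t<L)\le\alpha$ for all $t\in[0,T]$, and let $\Lambda$ be the local time of $Z$ at $L$. Then, for $0\le s\le t\le T$,
\[
\tfrac12\,\E(\Lambda_t-\Lambda_s)\le L\alpha\Big(1+\Theta(1+2\Theta)\sqrt{h(t)-h(s)}\Big).
\]
\end{lemma}

\begin{proof}
Put $\Delta_t=(L-Z_t)^+$ and $\Sigma_t=Z_ty_t\one_{\{Z_t<L\}}$, and note that $\Delta_t\le L\one_{\{Z_t<L\}}$. By the occupation formula, $y_t=0$ for almost all $t$ with $Z_t=L$. So the formulas of Tanaka and It\^o give
\[
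\mathrm d\Delta_t=-\Sigma_t'(\theta_t\dd t+\mathrm dW_t)+\tfrac12\dd\Lambda_t,\qquad
\mathrm d\Delta_t^2=-2\Delta_t\Sigma_t'(\theta_t\dd t+\mathrm dW_t)+|\Sigma_t|^2\dd t .
\]
Let $T_n=\inf\{t:\int_0^t|\Sigma_r|^2\dd r\ge n\}\wedge T$ and $e_n=(\E\int_0^{T_n}|\Sigma_r|^2\dd r)^{1/2}$. The second identity and the Cauchy--Schwarz inequality give
\[
e_n^2\le\E\Delta_{T_n}^2+2L\Theta\sqrt\alpha\,e_n,\qquad\text{so that}\qquad
e_n\le(\E\Delta_{T_n}^2)^{1/2}+2L\Theta\sqrt\alpha .
\]
By bounded convergence, $\E\Delta_{T_n}^2\to\E\Delta_T^2\le L^2\alpha$. Hence
\[
\E\int_0^T|\Sigma_r|^2\dd r\le L^2\alpha(1+2\Theta)^2 .
\]
We may therefore take expectations in the first identity, which gives
\[
\tfrac12\,\E(\Lambda_t-\Lambda_s)\le\E\Delta_t+\E\int_s^t|\Sigma_r|\,|\theta_r|\,\one_{\{Z_r<L\}}\dd r
\le L\alpha+L(1+2\Theta)\sqrt\alpha\,\sqrt{\alpha\Theta^2(h(t)-h(s))} .
\]
\end{proof}

\end{document}
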